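\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Recursive Teaching of $k$-Connected Sets: \\ a Logarithmic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simon showed that the connected sets of a graph form a concept class with
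$\VCD-1 \le \RTD \le \VCD$, where $\RTD$ is the recursive teaching dimension
and $\VCD$ the VC-dimension. We study how far this extends to the
$k$-connected vertex sets of a graph. For every fixed $c>1$, the worst-case
value of $\RTD - c\cdot\VCD$ on these classes is $\Theta(\log k)$ as
$k \to \infty$. The lower bound rests on a construction that realizes every
concept class over $n$ instances, up to redundant instances, whenever
$k \ge 2\cdot 4^n$. We also show that both of Simon's inequalities fail for
every $k\ge2$. The VC-dimension remains linearly bounded in the RTD for $k=2$,
whereas for each $k \ge 3$ it can be arbitrarily large while the RTD equals~$1$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

The recursive teaching dimension~\cite{ZLHZ2011} counts the examples that a
teacher needs when the concepts of a class are taught one after another,
easiest first. Simon and Zilles~\cite{SZ2015} asked whether
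$\RTD(\cC) = O(\VCD(\cC))$ for all finite classes $\cC$. This
\emph{RTD-conjecture} has recently been refuted~\cite{CLW2026} (see
also~\cite{BCIM2026,R2026}): the upper bound $O(\VCD(\cC)^2)$
from~\cite{HWLW2017} is optimal. A linear bound therefore needs some structure
in the class.

Connectivity in a graph is one such structure. For the class $\cC$ of connected
sets of any graph, Simon~\cite{S2025} showed that
\begin{equation} \label{eq:simon}
\VCD(\cC)-1 \le \RTD(\cC) \le \VCD(\cC) \enspace .
\end{equation}
We ask what remains of~(\ref{eq:simon}) for the class $\cC_k(G)$ of
$k$-connected sets of a graph $G$. The VC-dimension of $\cC_k(G)$ was studied
by Munaro~\cite{M2016}, who extended the work of Kranakis et
al.~\cite{KKRUW1997} on connected sets. For $k \ge 2$, we know of no earlier
work on the RTD of these classes. The general quadratic bound applies, and a
standard argument for intersection-closed classes yields $\RTD \le \VCD+k$
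(Corollary~\ref{cor:plus-k}).

To measure the loss caused by $k$, define for $c \ge 1$
\[
\gap_c(k) = \sup_G \big(\RTD(\cC_k(G)) - c\cdot\VCD(\cC_k(G))\big) \enspace .
\]

\begin{description}
\item[Main Result:] For every fixed $c>1$, we have
$\gap_c(k) = \Theta(\log k)$ as $k \to \infty$.
\end{description}

\noindent
The upper bound follows from the inequality
\[
\RTD(\cC_k(G)) \le d + 2\sqrt{d} + \log_2(k+d) + 3 \enspace ,
\quad \mbox{where $d = \VCD(\cC_k(G))$} \enspace .
\]
For the lower bound, we show that every class over $n$ instances occurs as a
class $\cC_k(G)$, up to redundant instances, once $k \ge 2\cdot4^n$. We then
apply this to powers of the classes from~\cite{CLW2026}. Together, the two
bounds show that the second inequality in~(\ref{eq:simon}) survives up to a
factor $1+o(1)$ as long as $k = 2^{o(d)}$, and that it can fail by any
prescribed constant factor when $k$ is exponential in $d$. For $c=1$, we obtain
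only $\Omega(\log k) \le \gap_1(k) \le k$.

For small $k$, we prove the following:
\begin{itemize}
\item
For every $k \ge 2$, some class $\cC_k(G)$ has $\VCD=2$ and $\RTD=3$.
\item
For $k=2$, we always have $\VCD \le 3\cdot\RTD+2$. The factor $3$ cannot be
replaced by a factor below $2$.
\item
For every $k \ge 3$, there are classes $\cC_k(G)$ with $\RTD=1$ and arbitrarily
large VC-dimension.
\end{itemize}

Section~\ref{sec:definitions} collects the definitions and the known facts that
we use. Section~\ref{sec:main} contains the results and their proofs, and ends
with two open questions.

\section{Definitions, Notation and Known Facts} \label{sec:definitions}

We write $[n] = \{1,\ldots,n\}$. Logarithms have base $2$. Graphs are finite,
simple and undirected. Concept classes are nonempty and have a finite domain.

\subsection{Graphs and Separations}

\begin{definition}[Separations and $k$-Connected Sets]
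Let $G=(V,E)$ be a graph and let $k \ge 1$. A \emph{separation} of $U \seq V$
is a partition $(A,S,B)$ of $U$ such that $A$ and $B$ are nonempty and no edge
joins $A$ to $B$. Its \emph{order} is $|S|$. A set \emph{crosses} the
separation if it meets both $A$ and $B$. A set $X \seq V$ is
\emph{$k$-connected} if $|X|>k$ and $X$ has no separation of order less
than~$k$. The class of all $k$-connected sets of $G$ is denoted by $\cC_k(G)$.
\end{definition}

These are the vertex sets of the $k$-connected subgraphs in the usual sense.
For $k=1$, we get the class from~\cite{S2025} without its sets of size at
most~$1$. We consider only graphs with $\cC_k(G) \neq \eset$.

\begin{remark} \label{rem:basic}
Let $X$ and $Y$ be $k$-connected.
\begin{enumerate}
\item
Every vertex of $X$ has at least $k$ neighbors in $X$.
\item
If $X \seq U$ crosses a separation $(A,S,B)$ of $U$, then $|X \cap S| \ge k$.
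\item
If $|X \cap Y| \ge k$, then $X \cup Y$ is $k$-connected.
\end{enumerate}
\end{remark}

\noindent
The first two assertions are immediate from the definition. The third, which
also appears in~\cite{M2016}, holds because deleting fewer than $k$ vertices
leaves $X$ and $Y$ connected and intersecting.

\subsection{Concept Classes and Teaching}

A concept class $\cC$ is a family of subsets of a domain of \emph{instances}.
We identify subsets of $[n]$ with vectors in $\{0,1\}^n$. A set $N$ of
instances is \emph{shattered} if every subset of $N$ equals $X \cap N$ for some
$X \in \cC$, and $\VCD(\cC)$ is the largest size of a shattered set.

A set $D$ of instances is a \emph{teaching set for $X$ in $\cC$} if $X$ is the
only $Y \in \cC$ with $Y \cap D = X \cap D$. The elements of $D \cap X$ are the
\emph{positive examples} and those of $D \sm X$ the \emph{negative examples}.
Let $\TD_{min}(\cC)$ be the least size of a teaching set for any concept in
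$\cC$. We work with the following characterization from~\cite{DFSZ2014}, which
the reader may take as the definition of the RTD:
\begin{equation} \label{eq:rtd}
\RTD(\cC) = \max_{\eset \neq \cW \seq \cC} \TD_{min}(\cW) \enspace .
\end{equation}
For a set $P$ of instances, let $\cW[P] = \{X \in \cW: P \seq X\}$. If
$\cW[P] \neq \eset$, then presenting $P$ as positive examples shows that
\begin{equation} \label{eq:restrict}
\TD_{min}(\cW) \le |P| + \TD_{min}(\cW[P]) \enspace .
\end{equation}

\begin{remark}[Powers, cf.~\cite{DFSZ2014}] \label{rem:powers}
For $\cF \seq \{0,1\}^n$, the Cartesian power $\cF^r \seq \{0,1\}^{rn}$
satisfies $\VCD(\cF^r) = r\cdot\VCD(\cF)$ and
$\TD_{min}(\cF^r) = r\cdot\TD_{min}(\cF)$.
\end{remark}

\noindent
Indeed, a set is shattered (resp.~a teaching set) iff each of its $r$ parts is.
The next result is needed only for the lower bounds in
Section~\ref{subsec:universal}.

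\begin{theorem}[{\cite[Theorem~1.1]{CLW2026}}] \label{th:quadratic}
There is a constant $\gamma>0$ such that, for every sufficiently large $d$,
some finite class $\cF$ satisfies $\VCD(\cF)=d$ and
$\TD_{min}(\cF) \ge \gamma d^2$.
\end{theorem}

\section{Teaching Complexity of $k$-Connected Sets} \label{sec:main}

\subsection{Upper Bounds on the RTD} \label{subsec:upper}

Throughout this subsection, we fix $G=(V,E)$ and $k \ge 1$, and we set
\[ \cC = \cC_k(G) \enspace , \qquad d = \VCD(\cC) \enspace , \qquad
m = k+d \enspace . \]
Our first lemma adapts the spanning-set argument for intersection-closed
classes~\cite{HSW1990,DFSZ2014}.

\begin{lemma} \label{lem:fence}
For every $X \in \cC$, there is a set $N \seq V \sm X$ of size at most $d$ that
meets every concept which properly contains $X$.
\end{lemma}

\begin{proof}
The set $V \sm X$ meets all these concepts. Let $N \seq V \sm X$ be
inclusion-minimal with this property. By minimality, each $v \in N$ has a
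concept $Y_v \supseteq X$ with $Y_v \cap N = \{v\}$. For $M \seq N$, the set
$X \cup \bigcup_{v \in M} Y_v$ is a concept by Remark~\ref{rem:basic}, and its
intersection with $N$ is $M$. Thus $N$ is shattered.
\end{proof}

We call such a set $N$ a \emph{fence of $X$}. It plays the role that the open
neighborhood of $X$ plays in~\cite{S2025}.

\begin{corollary} \label{cor:plus-k}
$\RTD(\cC) \le d+k$.
\end{corollary}

\begin{proof}
Given a nonempty $\cW \seq \cC$, take an inclusion-minimal $X \in \cW$. Present
a fence of $X$ and any $k$ vertices of $X$. If $Y \in \cW$ is consistent with
these examples, then $X \cup Y$ is a concept that avoids the fence. Hence
$Y \seq X$, and so $Y=X$.
\end{proof}

The $k$ positive examples serve only to force a large overlap between concepts.
We will obtain most of this overlap much more cheaply from a separation.

\begin{definition}[Anchor]
A set $S \seq V$ is an \emph{anchor} of $\cW \seq \cC$ if $|S| \le m$ and
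$|X \cap S| \ge k$ for all $X \in \cW$.
\end{definition}

\noindent
Note that each $X \in \cW$ then misses at most $d$ vertices of $S$.

\begin{lemma} \label{lem:separation}
Every $U \seq V$ with $|U| \ge m+2$ has a separation of order at most $m$.
\end{lemma}

\begin{proof}
Otherwise $U$ is $(k+d+1)$-connected. It then stays $k$-connected when at most
$d+1$ vertices are deleted, so any $d+1$ of its vertices are shattered. This
contradicts the choice of $d$.
\end{proof}

The first step of the next proof descends to a piece with a small boundary.
This technique is familiar from the search for highly connected subgraphs; see,
e.g.,~\cite{PTT2016}.

\begin{lemma} \label{lem:anchor}
For every nonempty $\cW \seq \cC$, there is a set $P \seq V$ with
$|P| \le \log m + 3$ such that $\cW[P]$ is nonempty and has an anchor.
\end{lemma}

\begin{proof}
In this proof, ``concept'' means ``member of $\cW$''.

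\medskip\noindent
\textbf{Step 1.} We either finish with $|P| \le 3$, or we find a set $P$ with
\begin{equation} \label{eq:local}
|P| \le 2 \enspace , \qquad \cW[P] \neq \eset \enspace , \qquad
\Big|\bigcup \cW[P]\Big| \le 2m \enspace .
\end{equation}
For $I \seq \bigcup\cW$, let $U(I)$ be the union of the concepts that meet $I$.
Choose an inclusion-minimal nonempty $I$ with $|U(I) \sm I| \le 2m$. It exists
because $\bigcup\cW$ satisfies this inequality. Put $U = U(I)$. If
$|U| \le 2m$, then any single vertex of $I$ gives~(\ref{eq:local}).

Otherwise $|U| \ge m+2$, and Lemma~\ref{lem:separation} provides a separation
$(A,S,B)$ of $U$ of order at most $m$. Since $|U \sm I| \le 2m$, we may assume
that $|A \sm I| \le m$.
\begin{description}
\item[Case 1:] Some concept meets $I$ and crosses $(A,S,B)$. \\
Let $P$ consist of one vertex of this concept from each of $I$, $A$ and $B$.
Every member of $\cW[P]$ lies in $U$ and crosses the separation. By
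Remark~\ref{rem:basic}, $S$ is an anchor of $\cW[P]$, and we are finished.
\item[Case 2:] No concept that meets $I$ crosses $(A,S,B)$. \\
Let $I' = I \cap A$. Then $U(I') \seq A \cup S$, and therefore
$|U(I') \sm I'| \le |A \sm I| + |S| \le 2m$. If $I'$ were nonempty, the
minimality of $I$ would give $I'=I$ and hence $U \seq A \cup S$, contrary to
$B \neq \eset$. Thus $I' = \eset$ and $|A| \le m$. Pick $p \in A$. As
$p \in U(I)$, some concept contains $p$ and a vertex $q \in I$. Every concept
that contains $p$ and $q$ lies in $A \cup S$. So $P = \{p,q\}$
satisfies~(\ref{eq:local}).
\end{description}

\noindent
\textbf{Step 2.} Starting from~(\ref{eq:local}), we enlarge $P$ in rounds. Let
now $U = \bigcup\cW[P]$ and $\varphi = |U|-m$ for the current set $P$.
Initially $\varphi \le m$.

If $\varphi \le 1$, we stop. Since every concept has more than $k$ vertices,
$U$ with any one vertex removed is then an anchor of $\cW[P]$.

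If $\varphi \ge 2$, we perform a round. Take a separation $(A,S,B)$ of $U$ with
$|S| \le m$ and $|A| \le |B|$. If a member of $\cW[P]$ crosses it, add to $P$
one of its vertices in $A$ and one in $B$. Now $S$ is an anchor, and we stop.
If no member crosses it, add any vertex of $A$ to $P$. The new class $\cW[P]$
is nonempty and its union lies in $A \cup S$. Since
\[ |A| + |S| \le \frac{|U|+|S|}{2} \le m + \frac{\varphi}{2} \enspace , \]
the new value of $\varphi$ is at most half the old one.

Round $i$ thus starts with $2 \le \varphi \le m/2^{i-1}$, so there are at most
$\log m$ rounds. Each adds one vertex, except that the last may add two. Hence
$|P| \le \log m + 3$.
\end{proof}

A fence of $X$ does not exclude the concepts that are cut off from $X$ by a
separation of small order. They correspond to the ``opponents''
in~\cite{S2025}. With an anchor, few such separations need to be handled,
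because each of them uses up a part of the anchor.

\begin{lemma} \label{lem:anchored}
If a nonempty class $\cW \seq \cC$ has an anchor, then
$\TD_{min}(\cW) \le d + 2\sqrt{d}$.
\end{lemma}

\begin{proof}
Let $S$ be an anchor and let $j = \lfloor\sqrt{d}\rfloor$.
\begin{description}
\item[Case 1:] Every member of $\cW$ has fewer than $j$ vertices outside $S$. \\
Choose $X \in \cW$ with $|S \sm X|$ as large as possible and, subject to this,
with $|X \sm S|$ as large as possible. Present $S \sm X$ as negative and
$X \sm S$ as positive examples. For a consistent $Y \in \cW$, the first
maximality condition gives $Y \cap S = X \cap S$, and then the second gives
$Y=X$. We have used at most $d+j$ examples.
\item[Case 2:] There is a set $Q \seq V \sm S$ with $|Q|=j$ and
$\cW[Q] \neq \eset$. \\
Let $X$ be inclusion-minimal in $\cW[Q]$ and let $N$ be a fence of $X$. We
present $Q$ and $N$, and then further vertices of $X$ one at a time. At each
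stage, let $\cW' \seq \cW[Q]$ consist of the members of $\cW$ that are
consistent with the examples so far, and let $U = \bigcup\cW'$. If $U=X$, then
$\cW' = \{X\}$ by the minimality of $X$, and we stop.

Otherwise $U$ properly contains $X$ and avoids $N$. So $U$ is not
$k$-connected, and it has a separation $(A,R,B)$ with $|R| \le k-1$. No member
of $\cW'$ crosses it. We may therefore assume that $X \seq A \cup R$. Since
$|X|>k$, there is a vertex in $X \cap A$, which we present as the next example.
This removes all of $B$ from $U$.

Before this step, some $Y \in \cW'$ met $B$, and hence $Y \seq B \cup R$. This
concept has at least $k+j$ vertices in $S \cup Q$, and at most $k-1$ of them
lie in $R$. Thus $|B \cap (S \cup Q)| \ge j+1$. As $B$ is disjoint from
$X \supseteq Q$, these vertices belong to $S \sm X$. Each step therefore
removes at least $j+1$ vertices of $S \sm X$ from $U$. Since $|S \sm X| \le d$,
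there are at most $d/(j+1) \le \sqrt{d}$ steps. In total we have used at most
$j + d + \sqrt{d}$ examples.
\end{description}
In both cases the teaching set has size at most $d+2\sqrt{d}$.
\end{proof}

\begin{theorem} \label{th:upper}
For every $k \ge 1$ and every graph $G$, with $d = \VCD(\cC_k(G))$:
\[ \RTD(\cC_k(G)) \le d + 2\sqrt{d} + \log(k+d) + 3 \enspace . \]
Consequently $\gap_c(k) \le \log k + 3 + 4/(c-1)$ for every $c>1$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas~\ref{lem:anchor}
and~\ref{lem:anchored} by~(\ref{eq:rtd}) and~(\ref{eq:restrict}). For the
second, use $\log(k+d) \le \log k + \log(1+d) \le \log k + 2\sqrt{d}$ and
$4\sqrt{d} \le (c-1)d + 4/(c-1)$.
\end{proof}

\subsection{Classes whose RTD Exceeds the VC-Dimension} \label{subsec:universal}

A small example already rules out the bound $\RTD \le \VCD$.

\begin{example} \label{ex:bipartite}
For $k \ge 2$, let $G$ consist of two disjoint copies of the complete bipartite
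graph $K_{k+1,k+1}$. Then $\VCD(\cC_k(G)) = 2$ and
$\RTD(\cC_k(G)) = 3$.\footnote{The proof also works for $k=1$. This does not
conflict with~(\ref{eq:simon}), because the class in~\cite{S2025} contains the
singletons.}
\end{example}

\begin{proof}
The concepts are obtained from one of the copies by deleting at most one vertex
from each side. Two vertices on opposite sides of a copy are shattered. A
shattered triple would lie in one copy and have two vertices on the same side.
But no concept omits these two and contains the third. So the VC-dimension
is~$2$.

A teaching set for $X$ contains every vertex whose insertion or deletion turns
$X$ into another concept. If $X$ contains a whole side, there are at least
$k+2 \ge 3$ such vertices. Otherwise the two deleted vertices are of this kind,
and they do not exclude the concepts in the other copy. Hence
$\TD_{min}(\cC_k(G)) \ge 3$. Conversely, an inclusion-minimal member of any
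subclass is taught by its deleted vertices and one positive example.
\end{proof}

\noindent
For large $k$, every concept class can be reproduced.

\begin{theorem} \label{th:universal}
Let $n \ge 1$, let $\eset \neq \cF \seq \{0,1\}^n$ and let $k \ge 2\cdot4^n$.
There is a graph $G$ whose vertex set is partitioned into nonempty sets $K$ and
$V_{i,b}$, for $i \in [n]$ and $b \in \{0,1\}$, such that
\[
\cC_k(G) = \{X_f: f \in \cF\} \enspace , \quad \mbox{where} \quad
X_f = K \cup \bigcup_{i=1}^{n} V_{i,f(i)} \enspace .
\]
In particular, $\VCD(\cC_k(G)) = \VCD(\cF)$ and $\RTD(\cC_k(G)) = \RTD(\cF)$.
\end{theorem}

\begin{proof}
Let $|V_{i,0}| = |V_{i,1}| = w_i = 2^{n+i-1}$, so that
\begin{equation} \label{eq:weights}
w_i - \sum_{j<i} w_j = 2^n \qquad \mbox{and} \qquad
\sum_{i=1}^{n} w_i = 4^n - 2^n \enspace .
\end{equation}
Let $|K| = k+n-4^n+2^n$. Then $|X_f| = k+n$ for every $f \in \{0,1\}^n$, and
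$|K| \ge n^2+2^n$.

Inside $K$, choose disjoint sets $L_1,\ldots,L_n$ of size $n$ and, outside
these sets, distinct vertices $z_g$ for $g \in \{0,1\}^n \sm \cF$. For each
such $g$ and each $i \in [n]$, choose a vertex $y_{g,i} \in V_{i,g(i)}$. Since
$w_i \ge 2^n$, all the $y_{g,i}$ can be taken distinct. Two vertices are
adjacent in $G$ unless they form one of the following \emph{non-edges}:
\begin{itemize}
\item a vertex of $V_{i,0}$ and a vertex of $V_{i,1}$, for some $i$;
\item two vertices of the same set $L_j$;
\item a pair $\{z_g,y_{g,i}\}$.
\end{itemize}

\begin{description}
\item[Claim 1:] Every $k$-connected set $X$ lies in $X_f$ for some
$f \in \{0,1\}^n$.
\item[Proof of Claim 1:]
If not, let $i$ be the largest index such that $X$ meets both $V_{i,0}$ and
$V_{i,1}$. The two intersections are the sides of a separation of $X$.
By~(\ref{eq:weights}), its order is at most
\[
|K| + \sum_{j>i} w_j + 2\sum_{j<i} w_j = k+n-w_i+\sum_{j<i} w_j
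= k+n-2^n < k \enspace ,
\]
a contradiction.
\item[Claim 2:] No proper subset $X$ of a set $X_f$ is $k$-connected.
\item[Proof of Claim 2:]
We may assume that $|X|>k$. Then $X$ misses at most $n-1$ vertices of $X_f$, so
it contains some $L_j$. A vertex of $L_j$ has at most $|X|-n \le k-1$ neighbors
in~$X$.
\item[Claim 3:] $X_f$ is $k$-connected iff $f \in \cF$.
\item[Proof of Claim 3:]
If $f \notin \cF$, then $X_f$ contains all $n$ vertices $y_{f,i}$, so $z_f$ has
only $k-1$ neighbors in $X_f$. Now let $f \in \cF$, and consider the graph
formed by the non-edges within $X_f$. Its components are the sets $L_j$, stars
centered at the vertices $z_g$, and isolated vertices. The star at $z_g$ has at
most $n-1$ leaves because $g \neq f$. So every component has at most $n$
vertices. For a separation $(A,S,B)$ of $X_f$, all pairs between $A$ and $B$
are non-edges, so $A \cup B$ lies in one component. Hence
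$|S| \ge (k+n)-n = k$.
\end{description}
The three claims determine $\cC_k(G)$. The vertices of $K$ belong to all
concepts, and the label of a vertex in $V_{i,0} \cup V_{i,1}$ carries exactly
the information $f(i)$. Such constant, repeated or complemented instances
affect neither the VC-dimension nor the value of $\TD_{min}$ on any subclass.
\end{proof}

\noindent
In combination with Theorem~\ref{th:quadratic}, we obtain:

\begin{corollary}
For every sufficiently large $d$ and every $k$ that is sufficiently large in
terms of $d$, some graph $G$ satisfies $\VCD(\cC_k(G)) = d$ and
$\RTD(\cC_k(G)) \ge \gamma d^2$.
\end{corollary}

\noindent
We can now prove the main result.

\begin{theorem} \label{th:main}
As $k \to \infty$, we have $\gap_c(k) = \Omega(\log k)$ for every fixed
$c \ge 1$, and $\gap_c(k) = \Theta(\log k)$ for every fixed $c>1$.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem~\ref{th:upper}. For the lower bound, use
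Theorem~\ref{th:quadratic} to fix a class $\cF \seq \{0,1\}^n$ with
$\TD_{min}(\cF) \ge c\cdot\VCD(\cF)+1$. Here $n$ depends only on $c$. Given
$k \ge 2\cdot4^n$, set $r = \lfloor (\log k - 1)/(2n) \rfloor$. Then $r \ge 1$
and $k \ge 2\cdot4^{rn}$, so Theorem~\ref{th:universal} applies to $\cF^r$. By
Remark~\ref{rem:powers}, the resulting graph $G$ satisfies
\[
\RTD(\cC_k(G)) - c\cdot\VCD(\cC_k(G))
\ge r\big(\TD_{min}(\cF) - c\cdot\VCD(\cF)\big) \ge r \enspace .
\]
Since $r = \Omega(\log k)$, the theorem follows.
\end{proof}

In this proof one can take $k = 2\cdot4^{rn}$, while the VC-dimension is
$d = r\cdot\VCD(\cF)$. So, for fixed $c>1$, a ratio $\RTD/\VCD \ge c$ occurs
for arbitrarily large $d$ with $k = 2^{O(d)}$. By Theorem~\ref{th:upper}, such
a ratio requires $k \ge 2^{(c-1-o(1))d}$.

\subsection{Classes whose VC-Dimension Exceeds the RTD} \label{subsec:reverse}

We turn to the first inequality in~(\ref{eq:simon}). For $k=2$, it holds up to
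a constant factor.

\begin{theorem} \label{th:two}
For every graph $G$: $\VCD(\cC_2(G)) \le 3\cdot\RTD(\cC_2(G))+2$.
\end{theorem}

\begin{proof}
We may assume that $d = \VCD(\cC_2(G)) \ge 3$. Write a shattered set of size
$d$ as $N \cup \{x,y\}$ with $|N| = d-2$. Let $B$ be the union of all concepts
that contain $x$ and $y$ and avoid $N$. By Remark~\ref{rem:basic}, $B$ is a
concept.

An \emph{ear} is a path with two distinct ends in $B$ whose interior is
nonempty and disjoint from $B$. Adding an ear to $B$ gives a $2$-connected set.
By the definition of $B$, no ear avoids~$N$. On the other hand, each $v \in N$
has a concept $Y_v \ni x,y$ with $Y_v \cap N = \{v\}$. Menger's theorem,
applied in the $2$-connected set $B \cup Y_v$, gives an ear that meets $N$
exactly in $v$.

In $G-N$, fix a forest that spans all vertices reachable from $B$ and in which
each tree contains exactly one vertex of $B$, its root. Consider a neighbor $u$
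of $v$ on the ear through~$v$. The root of $u$ is the end of the ear on the
side of $u$, since otherwise the two paths from $u$ to $B$ would contain an ear
avoiding $N$. So the two neighbors of $v$ on its ear lie in different trees.
Let $E_v$ consist of $v$ and of the tree paths from these neighbors to their
roots, the roots excluded. Then $E_v$ is the interior of an ear. Hence the
union of $B$ with any of the sets $E_v$ is a concept.

Call a vertex of the forest \emph{shared} if it lies in at least two of the
sets $E_v$. Call a shared vertex \emph{lowest} if it has no shared proper
descendant. For each lowest vertex $z$, choose $v \neq v'$ with
$z \in E_v \cap E_{v'}$ and join $v$ to $v'$ in an auxiliary graph on $N$. Each
$E_v$ contains at most two lowest vertices, so this graph has maximum degree at
most $2$. It therefore has an independent set $I$ with $|I| \ge |N|/3$.

The set $B' = B \cup \bigcup_{v \in N \sm I} E_v$ contains every lowest vertex
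together with its ancestors, and thus every shared vertex. So the sets
$E_v \sm B'$ with $v \in I$ are pairwise disjoint. They are nonempty because
$v \in E_v \sm B'$. In the subclass
$\{B' \cup \bigcup_{v \in M} E_v: M \seq I\}$, every teaching set must meet
each of them. By~(\ref{eq:rtd}), $\RTD(\cC_2(G)) \ge |I| \ge (d-2)/3$.
\end{proof}

\begin{example} \label{ex:two}
For every $r \ge 2$, there is a graph $G$ with $\RTD(\cC_2(G)) \le r$ and
$\VCD(\cC_2(G)) \ge 2r-1$.
\end{example}

\begin{proof}
Start with an edge $\{s,t\}$. For each $i \in [r]$, add a vertex $z_i$ adjacent
to $s$, and two vertices $v_i,w_i$, each adjacent to $z_i$ and $t$. Since $G-t$
is a tree, every concept contains $t$. The concepts without $s$ are the $r$
cycles $\{t,v_i,z_i,w_i\}$. The concepts with $s$ are the nonempty unions of
the $2r$ cycles $\{s,z_i,v_i,t\}$ and $\{s,z_i,w_i,t\}$. They shatter the
$2r-1$ vertices $v_i,w_i$ other than $w_1$.

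Let $\cW$ be a nonempty subclass. If it contains $\{t,v_i,z_i,w_i\}$, this
concept is taught by $s$ and $z_i$. Otherwise take an inclusion-minimal
$X \in \cW$. For each $i$, present $z_i$ if $z_i \notin X$, and otherwise the
vertex of $\{v_i,w_i\} \sm X$ if there is one. Every concept consistent with
these at most $r$ negative examples is a subset of $X$.
\end{proof}

\noindent
From $k=3$ on, the VC-dimension is not bounded by any function of the RTD.

\begin{theorem} \label{th:three}
For all $k \ge 3$ and $d \ge 1$, there is a graph $G$ with
$\RTD(\cC_k(G)) = 1$ and $\VCD(\cC_k(G)) = d$.
\end{theorem}

\begin{proof}
Let $n = d+1$ and let $\cJ$ be the family of nonempty subsets of $[n]$. For
each $J \in \cJ$ with $|J| \ge 2$, we impose the following \emph{rules} on
subfamilies of $\cJ$:
\begin{itemize}
\item for each $i \in J$: \ $\{i\}$ requires $J$;
\item with $j = \max J$: \ $J$ requires $\{j\}$ or $J \sm \{j\}$.
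\end{itemize}
Every family $\cJ_T = \{J \in \cJ: J \cap T \neq \eset\}$ with $T \seq [n]$
obeys the rules. Conversely, take a family that obeys them, and let $T$ be the
union of its singletons. It contains $\cJ_T$ by the rules of the first kind. It
is contained in $\cJ_T$ by the rules of the second kind and induction on $|J|$.

The graph $G$ consists of a clique $K$ on $k$ vertices, three of which are
named $a,b,c$, and of a gadget $H_J$ for each $J \in \cJ$. The gadget $H_J$
contains one vertex, called a \emph{port}, for each rule with $J$ on its left
side. It contains one vertex, called a \emph{socket}, for each rule with $J$ on
its right side. Let $x_1,\ldots,x_\ell$ be these ports and sockets. The rest of
$H_J$ is a path $u_1,\ldots,u_{2\ell+1}$, its \emph{spine}. We add the
following edges:
\begin{itemize}
\item $x_h$ is joined to $u_{2h-1}$ and $u_{2h}$, for $h \in [\ell]$;
\item $u_1$ is joined to $a$, and $u_{2\ell+1}$ is joined to $b$ and $c$;
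\item every socket is joined to $c$ and to the port of the same rule;
\item every gadget vertex is joined to all of $K \sm \{a,b,c\}$.
\end{itemize}

\begin{description}
\item[Claim:] The $k$-connected sets of $G$ are the sets
$X_T = K \cup \bigcup_{J \in \cJ_T} H_J$ with $\eset \neq T \seq [n]$.
\item[Proof of the Claim:]
Let $X$ be $k$-connected. Spine vertices have degree exactly $k$. So if $X$
contains one of them, it contains all its neighbors, and hence the whole gadget
and all of~$K$. A port or socket has at most $k-1$ neighbors outside its own
spine, so it lies in $X$ only if a vertex of that spine does. Since $|X|>k$, it
follows that $X$ is the union of $K$ and a nonempty family of gadgets. A port
has exactly $k-1$ neighbors besides the sockets of its rule. So this family
obeys the rules, and $X = X_T$ for some $T \neq \eset$.

Conversely, let $T \neq \eset$ and $v \in X_T \sm K$. Following the spine of
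the gadget of $v$ in its two directions gives paths from $v$ to $a$ and to $b$.
There is a third path in $X_T$, from $v$ to $c$, with no spine vertex in its
interior. Indeed, a socket or a last spine vertex is adjacent to $c$. A port is
adjacent to a socket in $X_T$, because $\cJ_T$ obeys the rules. Every other
spine vertex is adjacent to a port or socket of its gadget. Together with the
edges to $K \sm \{a,b,c\}$, we obtain $k$ paths from $v$ to $K$ that pairwise
share only $v$. After deleting fewer than $k$ vertices, every remaining vertex
is therefore still connected to the rest of the clique $K$. Thus $X_T$ is
$k$-connected.
\end{description}
A set with one vertex from each of $H_{\{1\}},\ldots,H_{\{d\}}$ is shattered by
the concepts $X_T$ with $n \in T$. As there are only $2^{d+1}-1$ concepts, the
VC-dimension is $d$.

Finally, let $\cW$ be a nonempty subclass, and let $T$ be inclusion-minimal
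with $X_T \in \cW$. If $T=[n]$, then $\cW = \{X_T\}$. Otherwise present one
vertex of $H_{[n] \sm T}$ as a negative example. A concept $X_{T'}$ is
consistent with it iff $T' \seq T$, so it teaches $X_T$ in $\cW$. Hence the RTD
is at most $1$, and it equals $1$ because there is more than one concept.
\end{proof}

\paragraph{Directions for Further Work.}
Theorem~\ref{th:main} does not determine $\gap_1(k)$, which lies between
$\Omega(\log k)$ and $k$. Is $\RTD(\cC_k(G)) \le \VCD(\cC_k(G)) + O(\log k)$
for all graphs $G$? Also, by Example~\ref{ex:two}, the best factor in
Theorem~\ref{th:two} lies between $2$ and $3$. What is its value?

\end{document}
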